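\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bA}{\mathbf{A}} \newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}} \newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}} \newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}} \newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}} \newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}} \newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}} \newcommand{\by}{\mathbf{y}}
\newcommand{\asto}{\xrightarrow{\mathrm{a.s.}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{definition}{Definition}

\begin{document}
\title{Large-dimensional equivalents of regularized Maronna's M-estimators:
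A short proof by substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized M-estimators of covariance are studied when the dimension and the
sample size are large and comparable. Auguin, Morales-Jimenez, McKay and
Couillet proved that these estimators approach an explicit regularized sample
covariance matrix in spectral norm, almost surely and uniformly in the
regularization parameter. We give a short proof of their theorem under the
same assumptions. A deterministic inequality shows that a matrix which nearly
solves the estimating equation is close to the estimator. It then suffices to
substitute the explicit matrix into the equation, and two trace identities
show that the residual vanishes. No limit theorem for spectral distributions
is used: the only probabilistic inputs are a moment inequality for quadratic
forms and the boundedness of the sample covariance matrix. The argument also
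covers data containing outliers.
\end{abstract}

\section{Introduction}
Many signal processing methods start from an estimate of the covariance of
zero-mean samples $\by_1,\ldots,\by_n\in\mathbb{C}^N$. The sample covariance
matrix (SCM) is easy to compute, but a few aberrant samples can distort it, and
it is singular when $n<N$. Maronna's M-estimators \cite{maronna} deal with the
first difficulty by weighting the samples. Their regularized versions
\cite{ollila} also deal with the second, by adding a multiple of the identity.
The price is that the estimator is defined by a fixed-point equation, in which
every weight depends on all the data.

This dependence fades when $N$ and $n$ grow at the same rate. This was shown in
\cite{cps14,cps15} for non-regularized estimators and in \cite{cm} for
regularized versions of Tyler's estimator. Auguin, Morales-Jimenez, McKay and
Couillet \cite[Theorem~2]{auguin} treated the regularized Maronna class, and
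obtained an explicit equivalent that is valid uniformly in the regularization
parameter. Their proof removes one sample from the estimator, orders the $n$
implicit quadratic forms that result, and locates the two extreme ones by
contradiction along sequences of regularization parameters. The random matrix
limit needed for this last step is imported from \cite{cm}.

Later works obtain deviation bounds for data with lighter tails. Louart and
Couillet \cite{louart} assume concentration of measure, and develop a
fixed-point theory for a semi-metric on vectors of weights. Romanov, Kur and
Nadler \cite[Theorem~3]{romanov} consider sub-Gaussian, log-concave or convexly
concentrated data, a locally Lipschitz weight function and a fixed
regularization parameter. They show that the weights concentrate around a value
defined through an expected resolvent of the SCM. Neither result contains that
of \cite{auguin}.

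In this article, we prove the theorem of \cite{auguin} without analyzing the
implicit weights at all. We substitute the proposed equivalent into the
estimating equation and check that it is nearly a solution. A deterministic
bound, which rests on one line of matrix inequalities, does the rest. The
device behind this bound, namely to scale one positive matrix until it touches
another, is a classical way of proving uniqueness of fixed points
\cite{kras,maronna,yates}. Here it is used quantitatively, with the
regularization term supplying the margin. The residual is evaluated by the
usual rank-one resolvent computation \cite{sb95}, arranged so that the
resulting scalar equations are solved by a subtraction.

\emph{Notation:} We write $\|\cdot\|$ for the Euclidean and spectral norms,
$(\cdot)^\dagger$ for the conjugate transpose, $\preceq$ for the positive
semidefinite order and $\bI$ for the $N\times N$ identity. The normalized trace
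is $\tr\triangleq\frac1N\Tr$, and the SCM is
$\bS\triangleq\frac1n\sum_{i=1}^n\by_i\by_i^\dagger$. The dependence of
matrices on $N$ is left implicit.

\section{Review of the estimators and of the data model}
\label{sec:review}
\subsection{Form of the estimators}
We call $u:[0,\infty)\to[0,\infty)$ a \emph{weight function} if
\begin{itemize}
\item $u$ is continuous and nonincreasing,
\item $\phi(x)\triangleq xu(x)$ is nondecreasing.
\end{itemize}
Such a function is bounded by $u(0)$, and it is uniformly continuous because it
has a finite limit at infinity. Fix a weight function $u$ with
$\phi_\infty\triangleq\sup\phi<\infty$. Every function considered in
\cite{auguin} is of this kind. For $\rho\in(0,1]$, the regularized M-estimator
$\hat\bC(\rho)$ is the positive definite solution $\bZ$ of
\begin{equation}
\label{eq:est}
\bZ=\frac{1-\rho}{n}\sum_{i=1}^n
u\Big(\frac1N\by_i^\dagger\bZ^{-1}\by_i\Big)\by_i\by_i^\dagger+\rho\bI .
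\end{equation}
Its existence and uniqueness \cite{ollila} are recovered in
Lemma~\ref{lem:res} below.

\subsection{Outlier-free data model}
Let $\by_i=\bC^{1/2}\bx_i$, with $\bC\succeq0$ deterministic. The matrix
$\bX=[\bx_1,\ldots,\bx_n]$ has independent centered entries of unit variance,
whose absolute moments of order $8+\sigma$ are bounded by a common constant,
for some $\sigma>0$.

\begin{assumption}
\label{as:1}
As $n\to\infty$,
\begin{enumerate}[a.]
\item $c_N\triangleq N/n\to c\in(0,\infty)$;
\item $\|\bC\|$ stays bounded;
\item the empirical spectral distribution of $\bC$ has a weak limit
$\nu\neq\delta_0$.
\end{enumerate}
\end{assumption}

We use two standard facts about this model. The first is the moment inequality
\cite[Lemma~B.26]{bs}: for $p=4+\sigma/2$ and any deterministic
$\bA\in\mathbb{C}^{N\times N}$,
\begin{equation}
\label{eq:moment}
\mathbb{E}\big|\bx_i^\dagger\bA\bx_i-\Tr\bA\big|^p
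\le K\,(\Tr\bA\bA^\dagger)^{p/2},
\end{equation}
where $K$ depends only on $\sigma$ and on the moment bound. The second is
\begin{equation}
\label{eq:norm}
\limsup_n\|\bS\|<\infty\quad\text{a.s.},
\end{equation}
which is also invoked in \cite{auguin}. It is usually stated for identically
distributed entries, so Appendix~\ref{app:norm} gives a reference covering the
present model.

\section{Regularized M-estimators: Large-dimensional analysis by substitution}
\label{sec:main}
\subsection{Asymptotic equivalent in the absence of outliers}
The statement involves the following functions, taken from \cite{auguin}.

\begin{definition}
Let $\mathcal{R}\triangleq\{\rho\in(0,1]:c(1-\rho)\phi_\infty<1\}$. For
$\rho\in\mathcal{R}$, set
\[
g(x)\triangleq\frac{x}{1-c(1-\rho)\phi(x)},\qquad v\triangleq u\circ g^{-1}.
\]
Here $g$ is an increasing bijection of $[0,\infty)$. Both $g$ and $v$ depend on
$\rho$.
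\end{definition}

The hypothesis $\phi_\infty<1/c$ of \cite{auguin} gives $\mathcal{R}=(0,1]$. By
working on $\mathcal{R}$ we also cover the relaxed hypothesis mentioned in a
footnote there.

\begin{theorem}[{\cite[Theorem~2]{auguin}}]
\label{th:main}
Let Assumption~\ref{as:1} hold and let $\mathcal{I}\subset\mathcal{R}$ be
compact. For all large $N$ and all $\rho\in\mathcal{R}$, the equation
\begin{equation}
\label{eq:gamma}
\gamma=\tr\bC\left(\frac{(1-\rho)v(\gamma)}{1+c(1-\rho)v(\gamma)\gamma}\,\bC
+\rho\bI\right)^{-1}
\end{equation}
has exactly one positive solution $\gamma=\gamma(\rho)$. This solution is
continuous on $\mathcal{R}$, and it is bounded away from $0$ and $\infty$ on
$\mathcal{I}$, uniformly in large $N$. With
$\hat\bS(\rho)\triangleq(1-\rho)v(\gamma)\bS+\rho\bI$,
\[
\sup_{\rho\in\mathcal{I}}\big\|\hat\bC(\rho)-\hat\bS(\rho)\big\|\asto0 .
\]
\end{theorem}

\begin{remark}
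The boundedness of $\gamma$ asserted in \cite{auguin} must be read on compact
sets, as above. Indeed, if $\bC=\bI$ and $\phi_\infty<1$, then \eqref{eq:H}
below gives $\gamma\ge(1-\phi_\infty)/\rho$.
\end{remark}

\subsection{Two lemmas}
Theorem~\ref{th:main} follows from two lemmas. All three proofs are in
Appendix~\ref{app:main}. The first lemma is deterministic, and bounds the
distance to the solution in terms of the residual.

\begin{lemma}
\label{lem:res}
Let $\rho>0$. Given finitely many weight functions $u_j$ and matrices
$\bA_j\succeq0$, define
$F(\bZ)\triangleq\sum_ju_j(\tr\bA_j\bZ^{-1})\bA_j$ for $\bZ\succ0$. Then
$\bZ=F(\bZ)+\rho\bI$ has exactly one solution $\hat\bZ\succ0$. If the residual
$\eta\triangleq\|F(\bW)+\rho\bI-\bW\|$ of a matrix $\bW\succ0$ is less than
$\rho$, then
\[
\|\hat\bZ-\bW\|\le\frac{\eta}{\rho-\eta}\,\|\bW\| .
\]
\end{lemma}

Equation \eqref{eq:est} is the case $\bA_j=\by_j\by_j^\dagger$ and
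$u_j=\frac{1-\rho}{n}u$. The residual of $\hat\bS(\rho)$ involves only
quadratic forms in the inverse of a regularized SCM, which the second lemma
evaluates. From now on, $\simeq$ means that the difference of the two sides
tends to zero almost surely, uniformly in the sample index $i$ and in the
parameters under consideration. We put $\rho_0\triangleq\min\mathcal{I}$.

\begin{lemma}
\label{lem:quad}
Let Assumption~\ref{as:1} hold. For
$(a,b,\rho)\in[0,u(0)]^2\times[\rho_0,1]$, let $\bQ\triangleq(a\bS+\rho\bI)^{-1}$
and $m\triangleq\tr\bC\bQ$, and let $\bM$ be either $\bI$ or
$\bB\triangleq\bC(b\bC+\rho\bI)^{-1}$. Then
\[
\frac1N\by_i^\dagger\bM\bQ\by_i\simeq\frac{\tr\bC\bM\bQ}{1+cam}.
\]
\end{lemma}

With $a$ and $b$ chosen to match \eqref{eq:gamma}, the case $\bM=\bB$ will give
$m\simeq\gamma$. The case $\bM=\bI$ then shows that, when $\hat\bS(\rho)$ is
substituted into \eqref{eq:est}, every sample receives a weight close to
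$v(\gamma)$. This is the weight it already has in $\hat\bS(\rho)$, so the
residual vanishes.

\section{Large-dimensional analysis: Contaminated case}
\label{sec:out}
We next apply the method to the outlier model of \cite{morales,auguin}. This
section is not needed for Theorem~\ref{th:main}. Each sample now has a
deterministic class $k(i)\in\{1,2\}$, and $\by_i=\bC_{k(i)}^{1/2}\bx_i$.
Legitimate samples have covariance $\bC_1=\bC$ and proportion
$\pi_1=1-\epsilon_n$. Outliers have covariance $\bC_2\succ0$ and proportion
$\pi_2=\epsilon_n$. The estimator is still defined by \eqref{eq:est}.

\begin{theorem}
\label{th:out}
Let Assumption~\ref{as:1} hold, let $\|\bC_2\|$ stay bounded, and let
$\mathcal{I}\subset\mathcal{R}$ be compact. For all large $N$ and all
$\rho\in\mathcal{R}$, there is exactly one positive solution
$(\gamma_1,\gamma_2)$ of the system $\gamma_k=\tr\bC_k\bE^{-1}$, $k=1,2$, where
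\[
\bE\triangleq\sum_{k=1}^2\pi_kw(\gamma_k)\bC_k+\rho\bI,\qquad
w(x)\triangleq\frac{(1-\rho)v(x)}{1+c(1-\rho)v(x)x}.
\]
With $\hat\bS^\epsilon(\rho)\triangleq\frac{1-\rho}{n}\sum_{i=1}^n
v(\gamma_{k(i)})\by_i\by_i^\dagger+\rho\bI$,
\[
\sup_{\rho\in\mathcal{I}}\big\|\hat\bC(\rho)-\hat\bS^\epsilon(\rho)\big\|\asto0 .
\]
\end{theorem}

For fixed $\rho$, this is \cite[Theorem~4]{auguin}. The proof, in
Appendix~\ref{app:out}, uses the fact that the equation for $\bE$ is itself of
the form treated in Lemma~\ref{lem:res}. The idea of handling the estimator and
its deterministic equations with a single stability property appears, in terms
of weight vectors, in \cite{louart}.

\section{Discussion and conclusion}
In the proof given here, the estimator appears only in the last line, through
Lemma~\ref{lem:res}. Every random quantity before that line is explicit. This
removes the implicit leave-one-out forms of \cite{auguin}, the separate
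treatment of the largest and the smallest of them, the extraction of
subsequences, and the special case $\rho\to1$. The limit theorem imported
there is replaced by the identities \eqref{eq:id1} and \eqref{eq:id2}.
Uniformity comes from a box of parameters on which everything is Lipschitz, so
the convergence proof does not rely on any regularity of $\gamma(\rho)$.

The method does require regularization. The bound of Lemma~\ref{lem:res}
degenerates as $\rho\to0$, and we make no claim about the case $\rho=0$, which
is the subject of \cite[Remark~1 and Theorem~3]{auguin}. Nor do we recover the
deviation bounds that \cite{louart,romanov} obtain for lighter tails.

\appendix[Proofs]
\subsection{Proofs for Section~\ref{sec:main}}
\label{app:main}

\subsubsection{Lemma~\ref{lem:res}}
For $t\ge1$ we have $u_j(x/t)\le t\,u_j(x)$, because $xu_j(x)$ is
nondecreasing. If $0\prec\bZ\preceq t\bZ'$, then
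$\tr\bA_j\bZ^{-1}\ge t^{-1}\tr\bA_j(\bZ')^{-1}$. Since $u_j$ is nonincreasing,
it follows that
\begin{equation}
\label{eq:mono}
\bZ\preceq t\bZ',\quad t\ge1\quad\Longrightarrow\quad F(\bZ)\preceq tF(\bZ').
\end{equation}
By the case $t=1$, the iterates of $\bZ\mapsto F(\bZ)+\rho\bI$ started at
$\rho\bI$ are nondecreasing. They are bounded by $\sum_ju_j(0)\bA_j+\rho\bI$
and $F$ is continuous, so they converge to a solution $\hat\bZ$.

Now let $\bZ,\bZ'\succ0$ satisfy $\bZ-F(\bZ)\preceq\alpha\bI$ and
$\bZ'-F(\bZ')\succeq\beta\bI$, where $\alpha\ge\beta>0$. Let $t$ be the
smallest number with $\bZ\preceq t\bZ'$, and let $\be$ be a unit vector in the
kernel of $t\bZ'-\bZ$. If $t>1$, then \eqref{eq:mono} gives
\[
\alpha\ \ge\ \be^\dagger\big(\bZ-F(\bZ)\big)\be\ \ge\
t\,\be^\dagger\big(\bZ'-F(\bZ')\big)\be\ \ge\ t\beta .
\]
So $\bZ\preceq(\alpha/\beta)\bZ'$ in every case. Applying this to the pairs
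$(\bW,\hat\bZ)$ and $(\hat\bZ,\bW)$, we get
\[
\frac{\rho}{\rho+\eta}\bW\preceq\hat\bZ\preceq\frac{\rho}{\rho-\eta}\bW .
\]
Subtracting $\bW$ gives the bound, and the case $\eta=0$ gives uniqueness.
\hfill$\square$

\subsubsection{Lemma~\ref{lem:quad}}
Let $\bS_i\triangleq\bS-\frac1n\by_i\by_i^\dagger$ and
$\bQ_i\triangleq(a\bS_i+\rho\bI)^{-1}$, and set
\[
\Delta_i(a,b,\rho)\triangleq\frac1N\by_i^\dagger\bM\bQ_i\by_i-\tr\bC\bM\bQ_i .
\]
For fixed parameters, the matrix $\bC^{1/2}\bM\bQ_i\bC^{1/2}$ is independent of
$\bx_i$, and its norm is bounded by a constant. Hence \eqref{eq:moment} gives
$\mathbb{E}\max_i|\Delta_i|^p=O(nN^{-p/2})=O(n^{-1-\sigma/4})$, which is
summable. Almost surely, therefore, $\max_i|\Delta_i|\to0$ at every point of a
countable dense subset of the parameter box.

The partial derivatives of $\bM\bQ_i$ in $a,b,\rho$ are sums of products of
$\bC$, $\bS_i$ and inverses of norm at most $1/\rho_0$. Moreover,
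$\|\bS_i\|\le\|\bS\|$ and $\frac1N\|\by_i\|^2\le\|\bS\|/c_N$. By
\eqref{eq:norm}, the functions $\Delta_i$ almost surely have a Lipschitz
constant that does not depend on $i$ or $n$. As the box is compact, the
convergence is uniform, that is, $\Delta_i\simeq0$.

The matrix $\bQ_i-\bQ$ has rank at most one and norm at most $1/\rho_0$, so
replacing $\bQ_i$ by $\bQ$ in the normalized trace costs $O(1/N)$. The
Sherman--Morrison formula now gives
\[
\frac1N\by_i^\dagger\bM\bQ\by_i
=\frac{\frac1N\by_i^\dagger\bM\bQ_i\by_i}{1+c_Na\frac1N\by_i^\dagger\bQ_i\by_i}
\simeq\frac{\tr\bC\bM\bQ}{1+cam},
\]
since the traces are bounded and both denominators are at least $1$.
\hfill$\square$

\subsubsection{Theorem~\ref{th:main}}
We begin with the properties of $\gamma$. For any $\gamma>0$, put
\[
q\triangleq g^{-1}(\gamma),\qquad
a\triangleq(1-\rho)v(\gamma)=(1-\rho)u(q),\qquad
b\triangleq\frac{a}{1+ca\gamma}.
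\]
Then $0\le b\le a\le u(0)$. The relation $\gamma=g(q)=q/(1-caq)$ gives
$q=\gamma/(1+ca\gamma)$, and hence $b\gamma=(1-\rho)\phi(q)$. Equation
\eqref{eq:gamma} reads $\gamma=\tr\bC(b\bC+\rho\bI)^{-1}$. Divided by $\gamma$,
it becomes
\begin{equation}
\label{eq:H}
\tr\bC\big((1-\rho)\phi(q)\bC+\rho g(q)\bI\big)^{-1}=1 .
\end{equation}
Assumption~\ref{as:1}c gives $\liminf\tr\bC>0$, so $\bC\ne0$ for large $N$. The
left side of \eqref{eq:H} is then continuous in $(\rho,q)$ and strictly
decreasing in $q$, from $\infty$ to $0$. It therefore takes the value $1$ at a
unique $q$, which is continuous in $\rho$. The same holds for $\gamma=g(q)$,
and \eqref{eq:gamma} gives the bounds
\[
\frac{\tr\bC}{u(0)\|\bC\|+1}\le\gamma\le\frac{\|\bC\|}{\rho}.
\]

For the convergence, let $\rho\in\mathcal{I}$, take $\gamma=\gamma(\rho)$, and
apply Lemma~\ref{lem:quad} with the above $a$ and $b$. Then
$\bQ=\hat\bS(\rho)^{-1}$ and $\tr\bB=\gamma$. Let $\tau\triangleq\tr\bC\bB\bQ$
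and $s\triangleq\rho\tr\bB\bQ$, and note that $s\ge0$ because
$\bB,\bQ\succeq0$. Taking traces in $\bB=\bB\bQ(\rho\bI+a\bS)$ and in
$\bC\bQ=(\rho\bI+b\bC)\bB\bQ$, we obtain
\begin{align}
\gamma&=s+\frac an\sum_{i=1}^n\frac1N\by_i^\dagger\bB\bQ\by_i
\simeq s+\frac{a\tau}{1+cam},\label{eq:id1}\\
m&=s+b\tau=s+\frac{a\tau}{1+ca\gamma}.\label{eq:id2}
\end{align}
We clear the denominators, which are bounded, and subtract:
\[
0\simeq(\gamma-s)(1+cam)-(m-s)(1+ca\gamma)=(\gamma-m)(1+cas).
\]
Since $1+cas\ge1$, this gives $m\simeq\gamma$. Lemma~\ref{lem:quad} with
$\bM=\bI$ then yields
\[
q_i\triangleq\frac1N\by_i^\dagger\hat\bS(\rho)^{-1}\by_i
\simeq\frac{\gamma}{1+ca\gamma}=q .
\]
By \eqref{eq:norm} and the uniform continuity of $u$, the residual of
$\hat\bS(\rho)$ in \eqref{eq:est} satisfies
\[
\eta=\Big\|\frac{1-\rho}{n}\sum_{i=1}^n\big(u(q_i)-u(q)\big)
\by_i\by_i^\dagger\Big\|
\le\|\bS\|\max_i|u(q_i)-u(q)|\simeq0 .
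\]
As $\rho\ge\rho_0$ and $\|\hat\bS(\rho)\|\le u(0)\|\bS\|+1$,
Lemma~\ref{lem:res} gives $\|\hat\bC(\rho)-\hat\bS(\rho)\|\simeq0$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{th:out} (Section~\ref{sec:out})}
\label{app:out}
For $x=g(q)$ we have $w(x)=(1-\rho)u(q)\big(1-c(1-\rho)\phi(q)\big)$ and
$xw(x)=(1-\rho)\phi(q)$. Thus $w$ is a weight function. Lemma~\ref{lem:res},
with $\bA_k=\bC_k$ and $u_k=\pi_kw$, shows that $\bE$ exists and is unique. The
same is then true of $(\gamma_1,\gamma_2)$, and $\gamma_k>0$ because
$\bC_k\ne0$.

Put $a_k\triangleq(1-\rho)v(\gamma_k)$,
$\bQ\triangleq\hat\bS^\epsilon(\rho)^{-1}$, $m_k\triangleq\tr\bC_k\bQ$, and
\[
f_k(x)\triangleq\frac{a_k}{1+ca_kx},\qquad b_k\triangleq f_k(m_k),\qquad
\bW\triangleq\sum_k\pi_kb_k\bC_k+\rho\bI .
\]
Let $\bM$ be one of $\bI$, $\bW^{-1}\bC_1$ and $\bW^{-1}\bC_2$. For the moment,
regard $(a_1,a_2,b_1,b_2,\rho)$ as free parameters in
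$[0,u(0)]^4\times[\rho_0,1]$. Then $\bM$ is deterministic, bounded and
Lipschitz in these parameters. The bound \eqref{eq:norm} still holds, by
Appendix~\ref{app:norm} and
$\|\bS\|\le(\|\bC_1\|+\|\bC_2\|)\|\bX\|^2/n$. The proof of
Lemma~\ref{lem:quad} therefore applies, with $\bQ_i$ obtained by deleting the
$i$-th term of $\hat\bS^\epsilon(\rho)$, and gives
\begin{equation}
\label{eq:quad2}
\frac1N\by_i^\dagger\bM\bQ\by_i\simeq\frac{\tr\bC_k\bM\bQ}{1+ca_km_k},
\qquad k=k(i).
\end{equation}
Since this is uniform in the parameters, it holds at the random values $b_k$
defined above. Consequently,
\[
\tr\bM=\tr\bM\bQ\hat\bS^\epsilon(\rho)
\simeq\rho\tr\bM\bQ+\sum_k\pi_kb_k\tr\bC_k\bM\bQ=\tr\bW\bM\bQ .
\]
For $\bM=\bW^{-1}\bC_k$, this reads $\tr\bC_k\bW^{-1}\simeq m_k$. The $f_k$ are
weight functions with Lipschitz constant at most $cu(0)^2$. Hence $\bW$ has
residual $\simeq0$ in the equation
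\[
\bZ=\sum_k\pi_kf_k(\tr\bC_k\bZ^{-1})\bC_k+\rho\bI .
\]
The exact solution is $\bE$, because $f_k(\gamma_k)=w(\gamma_k)$. By
Lemma~\ref{lem:res}, $\|\bW-\bE\|\simeq0$. As $\bW,\bE\succeq\rho_0\bI$, it
follows that $m_k\simeq\gamma_k$.

Taking $\bM=\bI$ in \eqref{eq:quad2}, we now find
$q_i\triangleq\frac1N\by_i^\dagger\bQ\by_i\simeq
\gamma_k/(1+ca_k\gamma_k)=g^{-1}(\gamma_k)$ for $k=k(i)$. The residual of
$\hat\bS^\epsilon(\rho)$ in \eqref{eq:est} is thus at most
$\|\bS\|\max_i|u(q_i)-v(\gamma_{k(i)})|\simeq0$, and Lemma~\ref{lem:res}
completes the proof.
\hfill$\square$

\subsection{A reference for the norm bound of Section~\ref{sec:review}}
\label{app:norm}
By \cite[Corollary~3.12 and Remark~3.13]{bvh}, there is a universal constant
$\kappa$ with the following property. Let $\mathbf{G}$ be a real symmetric
$d\times d$ matrix whose entries on and above the diagonal are independent,
centered, of variance at most $1$ and of modulus at most $L$. Then, for $t\ge0$,
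\[
\mathbb{P}\big(\|\mathbf{G}\|\ge\kappa\sqrt d+t\big)\le d\,e^{-t^2/(\kappa L^2)} .
\]
The usual truncation turns this into $\|\bX\|=O(\sqrt n)$ a.s., which implies
\eqref{eq:norm}. Treat the real and imaginary parts of $\bX$ separately, and
set to zero the entries of modulus larger than $n^{2/5}$. By the bound on
eighth moments, this changes the matrix with probability $O(n^{-6/5})$. The
truncated entries have means $O(n^{-14/5})$, so centering them changes the norm
by $o(1)$. Now apply the inequality to the symmetric dilation of the centered
matrix, with $d=N+n$, $L=2n^{2/5}$ and $t=\sqrt n$. All the exceptional
probabilities are summable, and the Borel--Cantelli lemma applies.

\end{document}
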